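# On maximin tests for rotational symmetry about an unspecified axis under arbitrary angular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing rotational symmetry on the hypersphere $\mathcal S^{p-1}$, $p\ge3$, when the symmetry axis is unspecified. The known optimality results are local and require a smooth angular function. Against tangent von Mises–Fisher (vMF) alternatives, they hold only at target angular functions chosen in advance. We determine the asymptotic maximin power against tangent elliptical and tangent vMF alternatives at every non-uniform angular distribution, with no regularity condition and without restricting to local alternatives. At the spherical Laplace distributions, where the Fisher information is singular, the detection rate is $(n\log n)^{-1/4}$ for $p=3$ and $n^{-1/4}$ for $p\ge4$. One scatter test and one location test, both of finite-sample level $\alpha$, attain all these bounds. The only qualification concerns the singular case with $p\ge4$: there the bound is attained at a prescribed power, and we prove that no test attains the whole power curve.

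## 1 Introduction

### 1.1 Motivation

Much of directional statistics rests on the assumption that the distribution of a random unit vector $\mathbf X$ is invariant under the orthogonal maps fixing some $\theta\in\mathcal S^{p-1}$. Such a distribution is determined by $\theta$ and by the *angular distribution* $G$ of $\mathbf X^T\theta$. If it has a density, this is proportional to $g(\mathbf x^T\theta)$ for an *angular function* $g$. Tests of this assumption for a specified $\theta$ were studied by Jupp and Spurr (1983), Ley and Verdebout (2017) and Verdebout (2022).

The unspecified-$\theta$ problem was addressed by García-Portugués, Paindaveine and Verdebout (2020), hereafter GPV. They introduced the tangent elliptical and tangent vMF distributions, and proved that a scatter test and a location test are locally asymptotically maximin against these two classes, respectively. Their result has four limitations.

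1. The location test is optimal only at a target angular function, in practice the vMF ones. GPV mention optimality at all $g$ as a possible goal but do not pursue it.
2. The Fisher information is singular at $g(v)=\exp(\eta\arcsin v)$. There the location test has trivial root-$n$ power, and the detection rate is left undetermined.
3. The function $g$ must be positive and absolutely continuous with finite Fisher information, and a root-$n$ consistent estimator of $\theta$ must be supplied.
4. The level is controlled only asymptotically, and optimality concerns only contiguous alternatives.

Optimality at a target density is also what is obtained for related problems with an unspecified center: on the circle (Ameijeiras-Alonso et al., 2021), in Euclidean space (Babić et al., 2021) and on the torus (Anastasiou et al., 2025). Cholaquidis et al. (2026) give consistent bootstrap tests of reflection symmetry about an unknown subspace, without optimality results. To our knowledge, GPV's remains the strongest optimality result for the present problem.

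### 1.2 Summary of the main contributions

We remove the four limitations. Against tangent elliptical alternatives, our scatter test is maximin at every non-uniform $G$. Against tangent vMF alternatives with skewness intensity at least $k\nu_n$, the results are as follows. Here $\mathcal I$ and $\mathcal J$ are the information quantities of Section 2.2.

| Angular distribution $G$ | Rate $\nu_n$ | Asymptotic maximin power |
|---|---|---|
| regular, neither Laplace nor uniform | $n^{-1/2}$ | $\chi^2_{p-1}$, non-centrality $k^2(1-\mathcal I^2/\mathcal J)/(p-1)$ |
| not regular | $n^{-1/2}$ | same as for specified $\theta$ |
| Laplace, $p=3$ | $(n\log n)^{-1/4}$ | $\chi^2_2$, non-centrality $k^4(1+\eta^2)/(128\eta^2)$ |
| Laplace, $p\ge4$ | $n^{-1/4}$ | that of a rank-one spike in a Gaussian matrix |

The tests do not use $G$. They have level $\alpha$ for every $n$ under every rotationally symmetric distribution, and they are consistent against every other distribution. At the uniform $G$, where the axis is not identified, we show that they attain the optimal rate.

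Several ingredients are borrowed. We remove the nuisance parameter by maximizing a $p$-value over a confidence set, as in Berger and Boos (1994). Pairing this with an efficient score, so that no power is lost, is the idea of Chaudhuri and Zivot (2011). Our weights are related to the penalized score estimators of Cox (1985), and Proposition 1 adapts the variational definition of Fisher information in Huber (1981). Rates slower than root-$n$ under singular information are known in smooth models (Rotnitzky et al., 2000; Hallin and Ley, 2014). That theory does not apply here, since the model is not smooth at the poles and, for $p=3$, the second-order score is not square integrable.

Section 2 builds specified-$\theta$ tests and identifies the efficient information. Section 3 turns them into unspecified-$\theta$ tests and states the main results. Section 4 lists open questions. Appendix A proves the main results, using lemmas collected in Appendix B.

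## 2 Testing rotational symmetry about a specified $\theta$

Fix $p\ge3$ and $\alpha\in(0,1)$, and let $d:=p-1$ and $m:=(p-2)(p+1)/2$. For $\mathbf x,\theta\in\mathcal S^{p-1}$, write
$$v:=\mathbf x^T\theta,\qquad \mathbf z:=\mathbf x-v\theta,\qquad s:=\|\mathbf z\|=\sqrt{1-v^2},\qquad \mathbf u:=\mathbf z/s,$$
with $\mathbf u:=\mathbf 0$ if $s=0$. We also regard $s$ as a function of $v$. For a random sample $\mathbf X_1,\dots,\mathbf X_n$, the resulting *cosines* and *signs* are denoted $V_{i,\theta}$ and $\mathbf U_{i,\theta}$.

Let $\mathrm P_{\theta,G}$ be the distribution that is rotationally symmetric about $\theta$ with angular distribution $G$. Under $\mathrm P_{\theta,G}$ and given the cosines, the non-zero signs are independent and uniform on the unit sphere of $\theta^\perp$.

Put $\mathbf I_\theta:=\mathbf I_p-\theta\theta^T$. Let $\mathbb M_\theta$ be the $m$-dimensional space of symmetric traceless matrices that annihilate $\theta$, with the Frobenius norm. A uniform sign satisfies
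$$\mathrm E[\mathbf U\mathbf U^T]=\frac{\mathbf I_\theta}{d},\qquad \mathrm E\Big[(\mathbf U^T\mathbf L\mathbf U)\Big(\mathbf U\mathbf U^T-\frac{\mathbf I_\theta}d\Big)\Big]=\frac{2\mathbf L}{d(d+2)},\quad \mathbf L\in\mathbb M_\theta.\tag{1}$$

### 2.1 The proposed tests

For weights $w=(w_i)$ that vanish when $|V_{i,\theta}|=1$, define (with $0/0:=0$)
$$\mathbf T_\theta(w):=\frac{\sqrt d\,\sum_iw_i\mathbf U_{i,\theta}}{(\sum_iw_i^2)^{1/2}},\qquad \mathbf Z_\theta(w):=\sqrt{\frac{d(d+2)}2}\;\frac{\sum_iw_i(\mathbf U_{i,\theta}\mathbf U_{i,\theta}^T-\mathbf I_\theta/d)}{(\sum_iw_i^2)^{1/2}}.$$
For constant weights, the squared norms are GPV's specified-$\theta$ statistics. We use three systems of weights, each chosen to make the statistic insensitive to small errors in $\theta$.

The first two are explicit. With $\delta_0:=n^{-1/8}$ and $\delta_1:=n^{-1/4}$, let
$$a_j(v):=\frac{v^js^2}{(s^2+\delta_j^2)^{1+j/2}}\quad(j=0,1),$$
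$$w_i^{\rm sc}:=a_0(V_{i,\theta}),\qquad w_i^{\rm sing}:=-\operatorname{sign}\Big(\sum_lV_{l,\theta}\Big)\,a_1(V_{i,\theta}).$$

For the third, let $\mathbb H$ be the Hilbert space of power series $q(v)=\sum_jq_jv^j$ with $\|q\|^2:=\sum_jj!\,q_j^2<\infty$. Each $G$ defines a bounded linear functional on $\mathbb H$,
$$L_G(q):=\int\{d\,v\,q(v)-(1-v^2)q'(v)\}\,\mathrm dG(v).$$
Let $\hat G_\theta$ be the empirical distribution of the cosines and let $\lambda_n:=n^{-1/6}$. Define
$$\hat q_\theta:=\arg\min\Big\{\int(1-sq)^2\,\mathrm d\hat G_\theta+\lambda_n\|q\|^2:\ q\in\mathbb H,\ L_{\hat G_\theta}(q)=0\Big\},\tag{2}$$
and put $w_i^{\rm eff}:=(s\hat q_\theta)(V_{i,\theta})$ and $\hat\sigma_\theta^2:=n^{-1}\sum_i(w_i^{\rm eff})^2$.

For $\mathbf Z\in\mathbb M_\theta$ and $\xi>0$, let $B_\xi(\mathbf Z)$ be the average of $\exp(\xi\,\mu^T\mathbf Z\mu)$ over the unit vectors $\mu\in\theta^\perp$. Fix any $\xi_0>0$. The scatter and location statistics are
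$$Q_\theta^{\rm sc}:=\|\mathbf Z_\theta(w^{\rm sc})\|^2,\qquad Q_\theta^{\rm loc}:=\begin{cases}\|\mathbf T_\theta(w^{\rm eff})\|^2&\text{if }\hat\sigma^2_\theta>\lambda_n,\\ B_{\xi_0}(\mathbf Z_\theta(w^{\rm sing}))&\text{otherwise.}\end{cases}$$

We also use an omnibus Sobolev statistic of the type considered by Jupp and Spurr (1983). With $C_j$ the Gegenbauer polynomial of degree $j$ and index $(d-1)/2$, normalized by $C_j(1)=1$, it is
$$W_\theta:=\frac1n\sum_{i,l=1}^n\sum_{j\ge1}2^{-j}\{C_j(\mathbf X_i^T\mathbf X_l)-C_j(V_{i,\theta})C_j(V_{l,\theta})\}.$$
When $\|L_{\hat G_\theta}\|\le\lambda_n$, which signals a nearly uniform angular distribution, we redefine both $Q^{\rm sc}_\theta$ and $Q^{\rm loc}_\theta$ as $W_\theta$.

Finally, let $\varepsilon_n:=\alpha/(2+\log n)$. For $\bullet\in\{\mathrm{sc},\mathrm{loc}\}$, let $c^\bullet_\theta$ be the conditional $(1-\alpha+\varepsilon_n)$-quantile of $Q^\bullet_\theta$ given the cosines, under rotational symmetry about $\theta$. This quantile is a known function of the cosines. The test $\phi^\bullet_\theta$ rejects when
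$$Q_\theta^\bullet>c^\bullet_\theta\qquad\text{or}\qquad W_\theta>1/\varepsilon_n.$$
All these quantities are unchanged when $\theta$ is replaced by $-\theta$.

### 2.2 Tangent alternatives and efficient information

GPV's alternatives are the distributions of $V\theta+\sqrt{1-V^2}\,\mathbf U$, where $V\sim G$ is independent of the unit vector $\mathbf U\in\theta^\perp$.

- In the *tangent elliptical* distribution $\mathcal{TE}(\theta,G,\Lambda)$, $\mathbf U$ has density proportional to $(\mathbf u^T\Lambda^{-1}\mathbf u)^{-d/2}$. Here $\Lambda=\mathbf I_\theta+\mathbf L$, with $\mathbf L\in\mathbb M_\theta$, is positive definite on $\theta^\perp$.
- In the *tangent vMF* distribution $\mathcal{TM}(\theta,G,\mu,\kappa)$, $\mathbf U$ has density proportional to $\exp(\kappa\mu^T\mathbf u)$. Here $\mu\in\theta^\perp$ is a unit vector and $\kappa>0$.

Their densities with respect to $\mathrm P_{\theta,G}$ are, uniformly in $\mathbf x$,
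$$1+\tfrac d2\,\mathbf u^T\mathbf L\mathbf u+O(\|\mathbf L\|^2)\qquad\text{and}\qquad1+\kappa\,\mu^T\mathbf u+O(\kappa^2).\tag{3}$$
When discussing these alternatives we assume $\pi_G:=G((-1,1))>0$, since otherwise they coincide with $\mathrm P_{\theta,G}$.

We call $G$ *uniform* if $\mathrm P_{\theta,G}$ is uniform on the sphere. We call it *Laplace* if $g(v)=\exp(\eta\arcsin v)$ with $\eta\ne0$. The density is then proportional to $\exp(-\eta\arccos(\mathbf x^T\theta))$, which is the spherical Laplace density.

We call $G$ *regular* if $\mathrm P_{\theta,G}$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathcal S^{p-1})$. By symmetry, there is then a $\psi\in L^2(G)$ such that
$$\nabla f=\psi(v)f\,\mathbf e,\qquad\text{where }\ \mathbf e:=\nabla\arcsin v=(\theta-v\mathbf x)/s.$$
We put $\mathcal I:=\int\psi\,\mathrm dG$ and $\mathcal J:=\int\psi^2\,\mathrm dG$. The angular functions admitted by GPV give regular distributions, with $\psi=sg'/g$.

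For non-uniform $G$, define
$$(h_G,\ \mathcal E_G):=\begin{cases}\big(1-(\mathcal I/\mathcal J)\psi,\ \ 1-\mathcal I^2/\mathcal J\big)&\text{if $G$ is regular},\\ \big(\mathbb 1_{(-1,1)},\ \ \pi_G\big)&\text{otherwise.}\end{cases}$$
In the regular case, $h_G$ is the weight in GPV's efficient central sequence. The next result shows that (2) targets $h_G$ in both cases.

**Proposition 1.** *Let $G$ be non-uniform. Then $L_G\neq0$, and $h_G$ is the projection in $L^2(G)$ of the constant $1$ onto the closure of $\{sq:q\in\mathbb H,\ L_G(q)=0\}$. Moreover, $\int h_G\,\mathrm dG=\int h_G^2\,\mathrm dG=\mathcal E_G$, and $\mathcal E_G=0$ if and only if $G$ is Laplace.*

## 3 Testing rotational symmetry about an unspecified $\theta$

The null hypothesis is now $\mathcal H_0:=\{\mathrm P_{\theta,G}:\theta\text{ and }G\text{ arbitrary}\}$. We reject it when every axis is rejected:
$$\phi^{\rm sc}:=\inf_{\theta}\phi_\theta^{\rm sc},\qquad\phi^{\rm loc}:=\inf_\theta\phi_\theta^{\rm loc}.$$
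These tests are invariant under orthogonal transformations of the sample. Their acceptance regions are projections of Borel sets, hence universally measurable.

**Theorem 1.** *For $\phi\in\{\phi^{\rm sc},\phi^{\rm loc}\}$, we have $\sup_{\mathrm P\in\mathcal H_0}\mathrm E_{\mathrm P}\phi\le\alpha$ for every $n$, and $\mathrm E_{\mathrm P}\phi\to1$ for every $\mathrm P\notin\mathcal H_0$.*

A sequence of tests $\phi_n$ has *asymptotic level* $\alpha$ if $\limsup_n\sup_{\mathrm P\in\mathcal H_0}\mathrm E_{\mathrm P}\phi_n\le\alpha$. Write $\mathrm{Pow}(\phi,\mathcal A):=\inf_{\mathrm P\in\mathcal A}\mathrm E_{\mathrm P}\phi$. We say that $\phi$ is *asymptotically maximin against $\mathcal A_n$ with power $\beta$* if, for every sequence $\phi_n$ of asymptotic level $\alpha$,
$$\limsup_n\mathrm{Pow}(\phi_n,\mathcal A_n)\le\beta=\lim_n\mathrm{Pow}(\phi,\mathcal A_n).$$

Fix an arbitrarily large $K>1$. With $\theta$ and $\mu$ ranging freely, the alternatives are
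$$\mathcal A^{\rm sc}_G(r):=\{\mathcal{TE}(\theta,G,\Lambda):\|\Lambda-\mathbf I_\theta\|\ge r,\ \Lambda\succeq\mathbf I_\theta/K\},$$
$$\mathcal A_G^{\rm loc}(r):=\{\mathcal{TM}(\theta,G,\mu,\kappa):r\le\kappa\le K\}.$$
These sets are not local. Our upper bounds use only alternatives contiguous to a fixed $\mathrm P_{\theta,G}$, so the results below also give local asymptotic maximinity. We write $\beta_l(\Delta):=\mathrm P[\chi^2_l(\Delta)>\chi^2_{l,1-\alpha}]$, where $\Delta$ is the non-centrality parameter.

### 3.1 Scatter tests

**Theorem 2.** *For every non-uniform $G$ and every $k>0$, $\phi^{\rm sc}$ is asymptotically maximin against $\mathcal A_G^{\rm sc}(k/\sqrt n)$ with power*
$$\beta_m\Big(\frac{(p-1)\,\pi_G\,k^2}{2(p+1)}\Big).$$

For the smooth angular functions of GPV, this is the local power of their scatter test. Theorem 2 also covers discontinuous, unbounded and singular angular distributions.

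### 3.2 Location tests

**Theorem 3.** *For every $G$ that is neither uniform nor Laplace and every $k>0$, $\phi^{\rm loc}$ is asymptotically maximin against $\mathcal A_G^{\rm loc}(k/\sqrt n)$ with power*
$$\beta_{p-1}\Big(\frac{\mathcal E_G\,k^2}{p-1}\Big).$$

For comparison, the local power of GPV's vMF-based test is given by the same expression with $\mathcal E_G$ replaced by
$$\frac{(1-D_g\,\mathrm E[s])^2}{\mathrm E[(1-D_gs)^2]},\qquad D_g:=\frac{(p-2)\,\mathrm E[V/s]}{(p-1)\,\mathrm E[V]}.$$
This can vanish although $\mathcal E_G>0$. Indeed, take a smooth positive density concentrated near one parallel $v=v_0\in(0,1)$. Then $D_g\mathrm E[s]$ is close to $(p-2)/(p-1)<1$. Mixing it equally with a smooth density sufficiently concentrated at $\theta$ gives $D_g\mathrm E[s]>1$, so some intermediate mixture has $D_g\mathrm E[s]=1$. At that mixture the vMF-based test has asymptotic power $\alpha$ for every $k$, whereas the power in Theorem 3 tends to one with $k$.

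### 3.3 Location tests under singular information

Let $G$ be Laplace with parameter $\eta$. To first order, skewing with intensity $\kappa$ is then the same as moving the axis by the angle $\kappa/\eta$. What remains is of order $\kappa^2$ and is of scatter type, with weight $v/s$. This explains the form of $w^{\rm sing}$. Put
$$(\nu_n,\gamma):=\begin{cases}\Big((n\log n)^{-1/4},\ \dfrac{1+\eta^2}4\Big)&\text{if }p=3,\\[3mm] \Big(n^{-1/4},\ \dfrac{\eta^2+p-2}{(p-2)(p-3)}\Big)&\text{if }p\ge4,\end{cases}\qquad \xi(k):=\frac{k^2}{|\eta|}\sqrt{\frac{\gamma}{2(p^2-1)}}.$$
Let $\mathbf Z$ be standard Gaussian in $\mathbb M_\theta$ and let $b_\xi$ be the $(1-\alpha)$-quantile of $B_\xi(\mathbf Z)$. For any unit vector $\mu\in\theta^\perp$, define
$$\beta^*(\xi):=\mathrm P\big[B_\xi\big(\mathbf Z+\xi(\mu\mu^T-\mathbf I_\theta/d)\big)>b_\xi\big].$$

**Theorem 4.** *Let $G$ be Laplace with parameter $\eta\ne0$.*

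*(i) If $p=3$, then for every $k>0$, $\phi^{\rm loc}$ is asymptotically maximin against $\mathcal A_G^{\rm loc}(k\nu_n)$ with power*
$$\beta_2\Big(\frac{(1+\eta^2)\,k^4}{128\,\eta^2}\Big).$$

*(ii) If $p\ge4$ and $\xi(k)=\xi_0$, then $\phi^{\rm loc}$ is asymptotically maximin against $\mathcal A_G^{\rm loc}(k\nu_n)$ with power $\beta^*(\xi(k))$. For any fixed $\xi_0$, $\liminf_n\mathrm{Pow}(\phi^{\rm loc},\mathcal A_G^{\rm loc}(k\nu_n))\to1$ as $k\to\infty$.*

*(iii) If $p\ge4$, no sequence of tests of asymptotic level $\alpha$ is asymptotically maximin against $\mathcal A_G^{\rm loc}(k\nu_n)$ for all $k>0$.*

Since $\xi_0$ is arbitrary, (ii) determines the maximin power for every $k$. This power tends to $\alpha$ as $k\to0$, so $\nu_n$ is the detection rate. Choosing $\xi_0$ amounts to choosing the power $\beta^*(\xi_0)$ at which the bound is attained, and one choice serves all $\eta$. By (iii), no test can dispense with such a choice and attain the whole curve.

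### 3.4 The uniform case

**Proposition 2.** *Let $G$ be uniform and $\bullet\in\{\mathrm{sc},\mathrm{loc}\}$. Then $\liminf_n\mathrm{Pow}(\phi^\bullet,\mathcal A^\bullet_G(k/\sqrt n))\to1$ as $k\to\infty$. For any sequence $\phi_n$ of asymptotic level $\alpha$, $\limsup_n\mathrm{Pow}(\phi_n,\mathcal A_G^\bullet(k/\sqrt n))\le\alpha+o(1)$ as $k\to0$.*

## 4 Perspective for future research

The level statement is uniform in $G$, but the power statements are for fixed $G$ and $p$. It would be natural to describe the transition between Theorems 3 and 4 when $G$ approaches a Laplace distribution, and to find the exact maximin power in Proposition 2. The tuning sequences were chosen to keep the proofs short, and the tests require a search over the sphere. Their implementation and finite-sample power are not studied here.

## A Proofs of the main results

In both appendices, $\theta$ and $G$ are fixed, $\mathrm P_0:=\mathrm P_{\theta,G}$, and $\|\cdot\|_2$ is the norm of $L^2(\mathrm P_0)$. We drop the subscript $\theta$ from cosines and signs, and write $\vartheta$ for a candidate axis. The letters $c,C$ denote positive constants independent of $n$.

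For non-zero $h\in L^2(G)$ vanishing at $\pm1$, put
$$\mathbf T_n(h):=\sqrt{\frac d{n\|h\|_2^2}}\sum_ih(V_i)\mathbf U_i,\qquad\mathbf Z_n(h):=\sqrt{\frac{d(d+2)}{2n\|h\|_2^2}}\sum_ih(V_i)\Big(\mathbf U_i\mathbf U_i^T-\frac{\mathbf I_\theta}d\Big).$$
By (1), both are centered with identity covariance under $\mathrm P_0$.

For a unit vector $\mu\in\theta^\perp$, let
$$\theta_t:=\theta\cos t-\mu\sin t,\qquad\mu_t:=\theta\sin t+\mu\cos t,\qquad\mathrm R_{\kappa,\tau,\mu}:=\mathcal{TM}(\theta_\tau,G,\mu_\tau,\kappa).$$
In the Laplace case, let $\bar a_1:=-\operatorname{sign}(\eta)\,a_1$ and $\varsigma_n:=\|a_1\|_2$.

**Proof of Proposition 1.** On the sphere, $\operatorname{div}(q(v)\nabla v)=(1-v^2)q'(v)-d\,v\,q(v)$. Hence
$$L_G(q)=-\int\operatorname{div}(q(v)\nabla v)\,\mathrm d\mathrm P_0.\tag{4}$$
The equations $L_G(v^j)=0$, $j\ge0$, determine all moments of $G$, and by (4) the uniform $G$ satisfies them. So $L_G\ne0$ for non-uniform $G$.

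The functions $sq$ are dense in $L^2_\circ:=\{h\in L^2(G):h(\pm1)=0\}$, because polynomials are dense in $L^2(s^2\,\mathrm dG)$. Let $\mathcal K$ be the closure in the statement. If $G$ is regular, integration by parts in (4) gives $L_G(q)=\int\psi\,sq\,\mathrm dG$. A dense subspace meets a closed hyperplane in a dense subset of that hyperplane, so $\mathcal K=\psi^\perp$ and the projection of $1$ is $h_G$.

For non-regular $G$ it suffices to show that $\mathcal K=L^2_\circ$. Suppose instead that a non-zero $\tilde\psi\in L^2_\circ$ is orthogonal to $\mathcal K$. The functional $q\mapsto\int\tilde\psi\,sq\,\mathrm dG$ is non-zero and vanishes on $\ker L_G$, so after rescaling it equals $L_G$. Thus
$$-\int\operatorname{div}\mathbf Y\,\mathrm d\mathrm P_0=\int\tilde\psi(v)\,\mathbf e^T\mathbf Y\,\mathrm d\mathrm P_0\tag{5}$$
holds for $\mathbf Y=q(v)\nabla v$.

Now let $\mathbf Y$ be any polynomial tangent field. Neither side of (5) changes if $\mathbf Y$ is replaced by the average $\bar{\mathbf Y}$ of $\mathbf O^T\mathbf Y(\mathbf O\,\cdot)$ over the orthogonal $\mathbf O$ fixing $\theta$. By equivariance, $\bar{\mathbf Y}=q(v)\nabla v$ for some function $q$. Since $(1-v^2)q(v)=\theta^T\bar{\mathbf Y}$ is a polynomial in $v$ vanishing at $\pm1$, $q$ is a polynomial. So (5) holds for all polynomial tangent fields and, by approximation, for all smooth ones.

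Therefore the distributional gradient of $\mathrm P_0$ is the finite measure $\tilde\psi\,\mathbf e\,\mathrm P_0$. The mollifications of $\mathrm P_0$ are then bounded in $W^{1,1}$, hence relatively compact in $L^1$. So $\mathrm P_0$ has a density $f$, with $\nabla f=\tilde\psi f\mathbf e$. By dominated convergence, $\nabla\sqrt{f+\epsilon}\to\frac12\tilde\psi\sqrt f\,\mathbf e$ in $L^2$ as $\epsilon\downarrow0$. Thus $G$ is regular, a contradiction.

The integrals of $h_G$ and $h_G^2$ follow from the definitions. Finally, $\mathcal E_G=0$ holds exactly when $G$ is regular and $\psi$ is a non-zero constant $\eta$. This means $\nabla(fe^{-\eta\arcsin v})=0$, that is, $G$ is Laplace. ∎

**Proof of Theorem 1.** Under $\mathrm P_{\theta,G}$, Lemma 1(iv) and Markov's inequality give
$$\mathrm E\phi^\bullet\le\mathrm E\phi^\bullet_\theta\le(\alpha-\varepsilon_n)+\varepsilon_n.$$
If $\mathrm P\notin\mathcal H_0$, then $\min_\vartheta D(\mathrm P,\vartheta)>0$ by Lemma 1(i). By (8), $\inf_\vartheta W_\vartheta$ is then of order $n$, while $1/\varepsilon_n=O(\log n)$. ∎

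**Proof of the upper bounds in Theorems 2–4 and Proposition 2.** In each case we exhibit the following objects:

- statistics $(\mathbf Y_n,N_n)$ that converge in law under $\mathrm P_0$ to a standard Gaussian pair $(\mathbf Y,N)$, with $N$ real;
- null distributions $\mathrm P_n^*$;
- alternatives $\mathrm P_{n,\mathbf y}$ in the relevant set $\mathcal A_n$, indexed by an orbit $\mathcal Y$ of a compact group of linear isometries.

Their $n$-sample log-likelihood ratios with respect to $\mathrm P_0$ will be, up to $o_{\mathrm P}(1)$ and for some $a\ge0$,
$$aN_n-\frac{a^2}2\qquad\text{and}\qquad aN_n-\frac{a^2}2+\langle\mathbf y,\mathbf Y_n\rangle-\frac{\|\mathbf y\|^2}2,\tag{6}$$
respectively. Except in the Laplace case, $\mathrm P_n^*=\mathrm P_0$, $a=0$, and $N_n$ is not needed.

Grant (6), and let $\phi_n$ have asymptotic level $\alpha$. Every subsequence has a further subsequence along which $(\phi_n,\mathbf Y_n,N_n)$ converges in law under $\mathrm P_0$, say to $(\phi,\mathbf Y,N)$. Let $\mathrm E^*$ denote expectation after tilting by $e^{aN-a^2/2}$, which leaves $\mathbf Y$ standard Gaussian. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $\mathrm E^*\phi\le\alpha$, and the power at $\mathrm P_{n,\mathbf y}$ tends to $\mathrm E^*[\phi\,e^{\langle\mathbf y,\mathbf Y\rangle-\|\mathbf y\|^2/2}]$.

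Average this limit over the invariant probability measure on $\mathcal Y$. By the Neyman–Pearson lemma, the average is at most that of the level-$\alpha$ test rejecting for large values of $\int_{\mathcal Y}e^{\langle\mathbf y,\mathbf Y\rangle}\,\mathrm d\mathbf y$. Equality holds only if $\phi$ equals this test almost surely. The power of this test is constant on $\mathcal Y$, so it bounds $\limsup_n\mathrm{Pow}(\phi_n,\mathcal A_n)$. When $\mathcal Y$ is a sphere centered at the origin, this test is the chi-squared test.

It remains to verify (6). In the first two cases we use that differentiability in quadratic mean implies the usual likelihood expansion (van der Vaart, 1998, Lemma 25.14).

*Tangent elliptical alternatives.* Take $\Lambda=\mathbf I_\theta+\mathbf L/\sqrt n$ with $\|\mathbf L\|=k$. By (3), the expansion (6) holds with
$$\mathbf Y_n=\mathbf Z_n(\mathbb 1_{(-1,1)}),\qquad\mathbf y=\sqrt{\frac{\pi_Gd}{2(d+2)}}\;\mathbf L.$$

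*Tangent vMF alternatives, $G$ not Laplace.* Take $\mathrm R_{\kappa,\tau,\mu}$ with $\kappa=k/\sqrt n$. If $G$ is regular and non-uniform, let $\tau=\kappa\,\mathcal I/\mathcal J$. Rotations act differentiably in $L^2$ on $\sqrt f\in H^1$. Also, the sign about $\theta_\tau$ is bounded and converges almost everywhere to $\mathbf u$. So the square root of the density of $\mathrm R_{\kappa,\tau,\mu}$ is
$$\sqrt f\,\big\{1+\tfrac12(\kappa-\tau\psi)\,\mu^T\mathbf u\big\}+o(\kappa)=\sqrt f\,\big\{1+\tfrac\kappa2\,h_G\,\mu^T\mathbf u\big\}+o(\kappa)\quad\text{in }L^2.$$
If $G$ is not regular, let $\tau=0$; then (3) gives the same score $h_G\,\mu^T\mathbf u$. In both cases (6) holds with
$$\mathbf Y_n=\mathbf T_n(h_G),\qquad\mathbf y=k\sqrt{\mathcal E_G/d}\;\mu.$$
For uniform $G$, take $\tau=0$ and replace $h_G$ and $\mathcal E_G$ by $1$.

*Tangent vMF alternatives, $G$ Laplace.* Take $\mathrm R_{\kappa,\kappa/\eta,\mu}$ with $\kappa=k\nu_n$, and let $H$ and $H^0$ be as in Lemma 3. We have $H^0-\mathrm E_0H^0=H^{\rm rad}+H^{\rm ang}$, with the uncorrelated terms
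$$H^{\rm rad}:=\frac{\kappa^2(d-1)}{2\eta d}(a_1-\mathrm E_0a_1),\qquad H^{\rm ang}:=\frac{\kappa^2}{2|\eta|}\,\bar a_1\Big((\mu^T\mathbf u)^2-\frac1d\Big).$$
Let $\mathrm P_n^*$ have $\mathrm P_0$-density proportional to $\exp(H^{\rm rad})$. It is rotationally symmetric about $\theta$.

If $\sup|F_n|\to0$ and $n\operatorname{Var}_0F_n=O(1)$, Taylor's formula gives
$$\sum_i\log\frac{e^{F_n(\mathbf X_i)}}{\mathrm E_0e^{F_n}}=\sum_i\{F_n(\mathbf X_i)-\mathrm E_0F_n\}-\frac n2\operatorname{Var}_0F_n+o(1).$$
Apply this to $H^{\rm rad}$ and to $H$. Since $n\|H-H^0\|_2^2\to0$ by Lemma 3, we may replace $H$ by $H^0$ on the right, at the cost of $o_{\mathrm P}(1)$.

Let $\mathbf Y_n=\mathbf Z_n(\bar a_1)$, and let $N_n$ be the standardized version of $\sum_iH^{\rm rad}(\mathbf X_i)$. Neither depends on $k$ or $\mu$. They are jointly asymptotically standard Gaussian by Lindeberg's theorem, since $|a_1|\le n^{1/4}$. By Lemma 3(ii), $n\operatorname{Var}_0H^{\rm rad}$ converges to some $a^2$, and
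$$\sum_iH^{\rm ang}(\mathbf X_i)=\frac{\sqrt n\,\varsigma_n\kappa^2}{|\eta|\sqrt{2d(d+2)}}\,\mu^T\mathbf Y_n\mu=\{\xi(k)+o(1)\}\,\mu^T\mathbf Y_n\mu.$$
So (6) holds with $\mathbf y=\xi(k)(\mu\mu^T-\mathbf I_\theta/d)$, and the bound is $\beta^*(\xi(k))$.

If $p=3$, then $\mathcal Y$ is a full circle in the plane $\mathbb M_\theta$, of squared radius $\xi(k)^2/2=(1+\eta^2)k^4/(128\eta^2)$. In that case each $B_\xi$ is an increasing function of the norm. ∎

**Proof of attainment in Theorems 2–4 and Proposition 2.** Let $\mathrm P_n$ be any sequence of alternatives from the relevant sets. It suffices to bound the power from below along a further subsequence of any subsequence. By invariance, we may take $\mathrm P_n$ to be one of the following, with $\theta$ and $\mu$ fixed:

- $\mathcal{TE}(\theta,G,\mathbf I_\theta+\mathbf L_n)$, of size $t_n:=\|\mathbf L_n\|$;
- $\mathrm R_{\kappa_n,0,\mu}$ if $G$ is not Laplace, of size $t_n:=\kappa_n$;
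- $\mathrm R_{\kappa_n,\kappa_n/\eta,\mu}$ if $G$ is Laplace, of size $t_n:=\kappa_n^2$.

If $t_n\ge n^{-1/2}\log n$, then Lemma 4 and (8) give $\inf_\vartheta W_\vartheta^{1/2}\ge c\log n-O_{\mathrm P}(1)$, so the power tends to one. From now on, $t_n\le n^{-1/2}\log n$.

Let $\omega_n:=\mathrm d\mathrm P_n/\mathrm d\mathrm P_0$. In the Laplace case, $\sup|H|\to0$ and Lemma 3(iii) give
$$\|\omega_n-1-(H^0-\mathrm E_0H^0)\|_2=o(\kappa_n^2\varsigma_n).\tag{7}$$
By (3) or (7), $\sup|\omega_n-1|\to0$ and $\|\omega_n-1\|_2=O(n^{-1/2}\log^{3/2}n)$.

*Non-uniform $G$.* Lemma 5 applies. With probability tending to one, all axes outside $\pm\mathcal N_n$ are rejected, and the same branch of the statistic is used throughout $\mathcal N_n$. That statistic is $Q(\mathbf Y_\vartheta)$, where $Q$ is $\|\cdot\|^2$ or $B_{\xi_0}$, and $\mathbf Y_\vartheta\approx\mathbf Y_n$. By (1), (3) and (7), $\mathbf Y_n$ and its mean $\mathbf y_n$ under $\mathrm P_n$ are, in the three cases,
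$$\begin{aligned}\mathbf Y_n&=\mathbf Z_n(a_0),&\mathbf y_n&=\sqrt{\tfrac{n\pi_Gd}{2(d+2)}}\,\{\mathbf L_n+o(t_n)\},\\ \mathbf Y_n&=\mathbf T_n(h_n),&\mathbf y_n&=\kappa_n\sqrt{n\mathcal E_G/d}\,\{\mu+o(1)\},\\ \mathbf Y_n&=\mathbf Z_n(\bar a_1),&\mathbf y_n&=\xi(\kappa_n/\nu_n)\{\mu\mu^T-\mathbf I_\theta/d+o(1)\}.\end{aligned}$$
Here we identify $\vartheta^\perp$ with $\theta^\perp$ through the smallest rotation taking $\vartheta$ to $\theta$. This preserves the relation $\approx$.

The summands of $\mathbf Y_n$ are uniformly $o(1)$, and its covariance tends to the identity because $\sup|\omega_n-1|\to0$. So $\mathbf Y_n-\mathbf y_n$ converges in law to a standard Gaussian $\mathbf Y$.

The function $Q$ is convex and real analytic. It tends to infinity with the norm: for $B_{\xi_0}$ this holds because the average of $(\mu^T\mathbf Z\mu)_+$ is at least $c\|\mathbf Z\|$ for traceless $\mathbf Z$. Hence the distribution function of $Q(\mathbf Y)$ is continuous and strictly increasing on its support. Let $c_\infty$ be its $(1-\alpha)$-quantile. By the last statement of Lemma 5 and Lindeberg's theorem,
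$$\sup_{\vartheta\in\mathcal N_n}|c_\vartheta^\bullet-c_\infty|=o_{\mathrm P}(1).$$

If $\|\mathbf y_n\|\to\infty$, the power therefore tends to one. Otherwise we may assume $\mathbf y_n\to t\mathbf y$, with $t\ge1$ and $\mathbf y$ in the orbit $\mathcal Y$ of the previous proof. The limit inferior of the power is then at least $\mathrm P[Q(\mathbf Y+t\mathbf y)>c_\infty]$.

This probability is non-decreasing in $t\ge0$, by an argument in the spirit of Mudholkar (1966). The map $\mathbf y\mapsto\mathrm P[Q(\mathbf Y+\mathbf y)\le c_\infty]$ is log-concave, being a convolution of log-concave functions (Prékopa, 1973). It is constant on $\mathcal Y$, whose barycenter is $\mathbf 0$, and likewise on each multiple of $\mathcal Y$. So along the ray through $\mathbf y$ it is largest at $\mathbf 0$, hence non-increasing.

We may thus take $t=1$. The result equals the upper bound in Theorems 2, 3 and 4(i), and in Theorem 4(ii) when $\xi(k)=\xi_0$. For any fixed $\xi_0$, it tends to one as $k\to\infty$. By Theorem 1 the upper bounds apply to our tests, so the stated limits exist.

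*Uniform $G$.* We can write $L_{\hat G_\vartheta}=\sum_j\ell_j\langle n^{-1}\sum_i\mathbf X_i^{\otimes j},\vartheta^{\otimes j}\rangle$, with fixed functionals $\ell_j$ satisfying $\sum_j\|\ell_j\|<\infty$. Each empirical tensor moment differs from its $\mathrm P_0$-mean by at most $n^{-1/2}+\|\omega_n-1\|_2$ in expected norm. The $\mathrm P_0$-mean of $L_{\hat G_\vartheta}$ is zero for every $\vartheta$, so $\sup_\vartheta\|L_{\hat G_\vartheta}\|=o_{\mathrm P}(\lambda_n)$.

With probability tending to one, we then have $Q^\bullet_\vartheta=W_\vartheta$ for all $\vartheta$, and $c_\vartheta^\bullet\le2/\alpha$ by Lemma 1(iv). By Lemma 4, (8) and Markov's inequality, the limit inferior of the power is at least $1-(ck-\sqrt{2/\alpha})^{-2}$ for large $k$. ∎

**Proof of Theorem 4(iii).** Suppose $\phi_n$ is maximin for all $k$. By Theorem 4(ii), its limiting power is $\beta^*(\xi(k))$ for each $k$. Since $(\mathbf Y_n,N_n)$ in the proof of the upper bounds does not depend on $k$, one subsequence serves all $k$. The equality case of the Neyman–Pearson lemma then gives $\phi=\mathbb 1\{B_\xi(\mathbf Y)>b_\xi\}$ almost surely, for each $\xi>0$.

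The convex bodies $\{B_\xi\le b_\xi\}$ thus agree up to null sets, so they coincide. They contain $\mathbf 0$ in their interior, and every $B_\xi$ is constant on their common boundary.

The coefficients of $\xi^2$ and $\xi^3$ in $B_\xi(\mathbf Z)$ are positive multiples of $\operatorname{tr}\mathbf Z^2$ and $\operatorname{tr}\mathbf Z^3$. So the boundary is a sphere centered at $\mathbf 0$, on which the odd function $\operatorname{tr}\mathbf Z^3$ is constant, hence zero. But
$$\operatorname{tr}(\mu\mu^T-\mathbf I_\theta/d)^3=(d-1)(d-2)/d^2\neq0\qquad\text{for }d\ge3.\qquad∎$$

## B Required lemmas

We use three classical facts on spherical harmonics (Müller, 1966).

- *Addition formula.* There are unit vectors $\mathbf S_j(\mathbf x)$, whose coordinates span the harmonics of degree $j$, with $\mathbf S_j(\mathbf x)^T\mathbf S_j(\mathbf y)=C_j(\mathbf x^T\mathbf y)$.
- *Funk–Hecke formula.* The average of $\mathbf S_j(\mathbf O\mathbf x)$ over the orthogonal $\mathbf O$ fixing $\vartheta$ is $C_j(\mathbf x^T\vartheta)\mathbf S_j(\vartheta)$.
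- *Laplace's integral.* $C_j(t)=\mathrm E(t+\mathrm i\sqrt{1-t^2}\,U_1)^j$, where $U_1$ is a coordinate of a uniform vector on $\mathcal S^{d-1}$.

Let $\Psi:=(2^{-j/2}\mathbf S_j)_{j\ge1}$, so that $\|\Psi\|=1$. Let $\Pi_\vartheta$ project the $j$th block orthogonally onto $\mathbf S_j(\vartheta)$, for each $j$. For a finite signed measure $\mathrm P$, put
$$D(\mathrm P,\vartheta):=\Big\|(\mathrm{Id}-\Pi_\vartheta)\int\Psi\,\mathrm d\mathrm P\Big\|.$$
This is continuous in $\vartheta$, and Lipschitz in $\mathrm P$ for the total variation norm. We have $W_\vartheta=nD(\hat{\mathrm P},\vartheta)^2$, where $\hat{\mathrm P}$ is the empirical measure. For a sample from any $\mathrm P$, therefore,
$$\mathrm E\sup_\vartheta\big|W_\vartheta^{1/2}-\sqrt n\,D(\mathrm P,\vartheta)\big|^2\le n\,\mathrm E\Big\|\int\Psi\,\mathrm d(\hat{\mathrm P}-\mathrm P)\Big\|^2\le1.\tag{8}$$

**Lemma 1.** *Let $\mathrm P$ be a probability measure, and let $\mathrm P^\vartheta$ be its average over the orthogonal maps fixing $\vartheta$.*

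*(i) $D(\mathrm P,\vartheta)=0$ if and only if $\mathrm P=\mathrm P^\vartheta$.*

*(ii) $|\int F\,\mathrm d(\mathrm P-\mathrm P^\vartheta)|\le C\,D(\mathrm P,\vartheta)$, uniformly over polynomials $F$ with bounded degree and coefficients.*

*(iii) If $G$ is non-uniform, then $D(\mathrm P_0,\vartheta)\ge c\operatorname{dist}(\vartheta,\{\pm\theta\})$.*

*(iv) $\mathrm E_0[W_\theta\mid V_1,\dots,V_n]\le1$.*

**Proof.** By the Funk–Hecke formula, $D(\mathrm P,\vartheta)=\|\int\Psi\,\mathrm d(\mathrm P-\mathrm P^\vartheta)\|$. Every polynomial is a finite sum of harmonics, which gives (ii) and then (i).

For (iii), we have $\int\mathbf S_j\,\mathrm d\mathrm P_0=g_j\mathbf S_j(\theta)$, with $g_j\ne0$ for some $j\ge1$. Hence $D(\mathrm P_0,\vartheta)^2\ge2^{-j}g_j^2\{1-C_j(\theta^T\vartheta)^2\}$. Laplace's integral gives $1-C_j(t)^2\ge(1-1/d)(1-t^2)$.

For (iv), the vectors $(\mathrm{Id}-\Pi_\theta)\Psi(\mathbf X_i)$ have norm at most one, and given the cosines they are independent and centered. ∎

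**Lemma 2.** *Let $q\in C^1[-1,1]$, and compute $v,\mathbf z,s$ with respect to $\vartheta=\theta\cos t+\mu\sin t$, where $\mu\in\theta^\perp$ is a unit vector. At $t=0$, the two expectations below vanish, and*
$$\frac{\mathrm d}{\mathrm dt}\mathrm E_0[q(v)\mathbf z]=-\frac{L_G(q)}d\,\mu,\qquad\frac{\mathrm d}{\mathrm dt}\mathrm E_0\Big[q(v)\Big(\mathbf z\mathbf z^T-\frac{s^2}d\mathbf I_\vartheta\Big)\Big]=\mathbf 0.$$

**Proof.** At $t=0$,
$$\dot v=\mathbf z^T\mu,\qquad\dot{\mathbf z}=-(\mathbf z^T\mu)\theta-v\mu,\qquad\dot{\mathbf I}_\vartheta=-(\mu\theta^T+\theta\mu^T).$$
Given $v$, terms odd in $\mathbf z$ have mean zero and $\mathbf z\mathbf z^T$ has mean $s^2\mathbf I_\theta/d$. This gives the first identity. In the second, the terms containing $\dot v$ are odd, and the conditional mean of $\dot{\mathbf z}\mathbf z^T+\mathbf z\dot{\mathbf z}^T$ equals $s^2\dot{\mathbf I}_\vartheta/d$. ∎

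**Lemma 3.** *Let $G$ be Laplace and $\tau=\kappa/\eta$. Then $\mathrm R_{\kappa,\tau,\mu}$ has $\mathrm P_0$-density $e^H/\mathrm E_0e^H$, with $|H|\le2\kappa$, and the following hold.*

*(i) $H/\kappa^2\to(2\eta)^{-1}(v/s)\{1-(\mu^T\mathbf u)^2\}$ in $L^1(\mathrm P_0)$ as $\kappa\to0$.*

*(ii) $n\nu_n^4\varsigma_n^2\to\gamma$, and $\operatorname{Var}_0(a_1)/\varsigma_n^2$ has a positive limit.*

*(iii) Let $H^0:=\frac{\kappa^2}{2\eta}\,a_1(v)\{1-(\mu^T\mathbf u)^2\}$. If $k\nu_n\le\kappa\le n^{-1/4}\log^{1/2}n$, then $\|H-H^0\|_2=o(\kappa^2\varsigma_n)$.*

**Proof.** Let $R(t):=\arcsin(\mathbf x^T\theta_t)$. This function is $1$-Lipschitz, and $-R'(t)$ is the inner product of $\mu_t$ with the sign of $\mathbf x$ about $\theta_t$. So the density has the stated form with
$$H=\eta\{R(\tau)-R(0)-\tau R'(\tau)\},\qquad|H|\le2\kappa.$$

From $(\sin R)''=-\sin R$ we get $R''=-(1-R'^2)\tan R$, and then $|R'''|\le3/\cos^2R$. If $s\ge2|\tau|$, then $\cos R(t)\ge s/2$ for $|t|\le|\tau|$. Taylor's formula yields
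$$\Big|H-\frac{\kappa^2}{2\eta}\,\frac vs\,\{1-(\mu^T\mathbf u)^2\}\Big|\le\frac{C\kappa^3}{s^2}\qquad\text{on }\{s\ge2|\tau|\}.\tag{9}$$
Under $\mathrm P_0$, the density of $s$ is $O(s^{d-1})$ on $[0,1/2]$. Splitting at $s=2|\tau|$ shows that the $L^1$ error in (i) is $O(\kappa\log(1/\kappa))$.

For (ii), the angle $r=\arccos v$ has density $e^{-\eta r}\sin^{d-1}r/J_{d-1}$, where $J_l:=\int_0^\pi e^{-\eta r}\sin^lr\,\mathrm dr$. Integrating by parts twice gives
$$J_1=\frac{1+e^{-\eta\pi}}{1+\eta^2},\qquad(\eta^2+l^2)J_l=l(l-1)J_{l-2}\quad(l\ge2).$$
If $d\ge3$, then $a_1\to v/s$ in $L^2$, and $\varsigma_n^2\to J_{d-3}/J_{d-1}-1=\gamma$. If $d=2$, then $\mathrm E_0|a_1|$ is bounded, and the two poles contribute
$$\varsigma_n^2=\frac{1+e^{-\eta\pi}}{J_1}\log\frac1{\delta_1}+O(1)=\frac{1+\eta^2}4\log n+O(1).$$

For (iii), use (9) together with
$$|H|\le2\kappa,\qquad|a_1|\le\frac2{s+\delta_1},\qquad\Big|\frac vs-a_1\Big|\le\frac2s\min\Big(1,\frac{\delta_1^2}{s^2}\Big).$$
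These show that $\kappa^{-4}\|H-H^0\|_2^2$ is at most a constant times
$$\kappa^{d-2}+\int_0^{2|\tau|}\frac{s^{d-1}\,\mathrm ds}{(s+\delta_1)^2}+\kappa^2\int_{2|\tau|}^1s^{d-5}\,\mathrm ds+\int_{2|\tau|}^1s^{d-3}\min\Big(1,\frac{\delta_1^4}{s^4}\Big)\mathrm ds.$$
For $d\ge3$ this is $O(\kappa+\delta_1)$. For $d=2$ it is $O(1+|\log(\kappa/\delta_1)|)=O(\log\log n)$. In both cases it is $o(\varsigma_n^2)$. ∎

**Lemma 4.** *For every $G$ with $\pi_G>0$, there is $c=c(G,K)>0$ such that $\inf_\vartheta D(\mathrm P,\vartheta)\ge c\,t$ for all alternatives $\mathrm P$ in the sets $\mathcal A_G^\bullet(r)$, $r>0$. Here the size $t$ is $\|\Lambda-\mathbf I_\theta\|$ for tangent elliptical $\mathrm P$. For tangent vMF $\mathrm P$, it is $\kappa^2$ if $G$ is Laplace and $\kappa$ otherwise.*

**Proof.** *Step 1.* Let $\mathrm P$ be obtained from $\mathrm P_0$ by giving the sign a continuous, positive, non-constant density $\zeta$. We show that $\mathrm P\notin\mathcal H_0$. Clearly $\mathrm P$ is not symmetric about $\theta$. Suppose it is symmetric about some $\vartheta$ at angle $\varphi\in(0,\pi/2]$ from $\theta$.

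Any point can be moved to $\theta$ by a bounded number of orthogonal maps, each fixing $\theta$ or $\vartheta$. Indeed, a point at distance $r>2\varphi$ from $\theta$ can be rotated about $\theta$ onto the half great circle through $\vartheta$. Reflecting it about $\vartheta$ then reduces the distance to $r-2\varphi$. Finally, the $\vartheta$-parallel through $\theta$ contains points at every distance in $[0,2\varphi]$ from $\theta$.

Each such map changes $\mathrm P$-probabilities by a bounded factor. So caps of equal radius have uniformly comparable mass, and $\mathrm P$ has a density $f$ bounded away from $0$ and $\infty$.

Call $\mathbf x$ *good* if, for some number $y$, the average of $|f-y|$ over caps shrinking to $\mathbf x$ tends to zero. Maps fixing $\vartheta$ preserve goodness. For $\mathbf O$ fixing $\theta$, we have $f(\mathbf O\mathbf x)=f(\mathbf x)\zeta(\mathbf O\mathbf u)/\zeta(\mathbf u)$ almost everywhere, so $\mathbf O$ preserves goodness away from $\pm\theta$.

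The same identity shows that, for a suitable $\mathbf O$, the average of $|f\circ\mathbf O-f|$ over caps centered at $\theta$ stays away from zero. So $\theta$ is not good. Hence no point of its $\vartheta$-parallel is good, and neither is any image of such a point under a map fixing $\theta$. These images fill a cap, contradicting Lebesgue's differentiation theorem.

*Step 2.* Suppose the lemma fails, so that $D(\mathrm P_j,\vartheta_j)=o(t_j)$ along some sequence. By invariance, take $\mathrm P_j$ in one of the three forms listed in the proof of attainment. By Step 1, Lemma 1(i) and compactness, $t_j\to0$.

Along a subsequence, (3) and Lemma 3(i) give $\mathrm d\mathrm P_j/\mathrm d\mathrm P_0=1+t_jS+o(t_j)$ in $L^1(\mathrm P_0)$. In the three cases, $S$ is $\frac d2\mathbf u^T\mathbf L\mathbf u$ with $\|\mathbf L\|=1$, or $\mu^T\mathbf u$, or the centered version of the limit in Lemma 3(i).

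If $G$ is uniform, then $\int\Psi\,\mathrm d\mathrm P_0=0$, so $D(S\mathrm P_0,\vartheta)=0$ at any limit point $\vartheta$ of $(\vartheta_j)$. Then $(1+\epsilon S)\mathrm P_0\in\mathcal H_0$ for small $\epsilon>0$, contradicting Step 1.

If $G$ is non-uniform, Lemma 1(iii) gives $\|\vartheta_j-\theta\|=O(t_j)$, after changing signs if needed. In the three cases, let $F(\mathbf x;\vartheta)$ be
$$\mathbf z\mathbf z^T-s^2\mathbf I_\vartheta/d,\qquad q(v)\mathbf z,\qquad v\,(\mathbf z\mathbf z^T-s^2\mathbf I_\vartheta/d),$$
all computed about $\vartheta$. Here $q$ is a polynomial with $L_G(q)=0$ and $\int sq\,\mathrm dG\ne0$. Such a $q$ exists: otherwise $q\mapsto\int sq\,\mathrm dG$ would be a multiple of $L_G$, and Proposition 1 would give $\mathcal E_G=0$.

By (1), $\mathrm E_0[S\,F(\mathbf X;\theta)]\ne\mathbf 0$. By Lemma 2, $\mathrm E_0F(\mathbf X;\vartheta_j)=O(t_j^2)$. Therefore
$$\int F(\cdot\,;\vartheta_j)\,\mathrm d\mathrm P_j=t_j\,\mathrm E_0[S\,F(\mathbf X;\theta)]+o(t_j).$$
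But $F(\cdot\,;\vartheta_j)$ has mean zero under $\mathrm P_j^{\vartheta_j}$, so the left side is $o(t_j)$ by Lemma 1(ii). This is a contradiction. ∎

For the last lemma, let $\rho_n:=n^{-1/2}\log^2n$, and let $\mathcal N_n$ be the cap of radius $\rho_n$ about $\theta$. We write $\mathbf Y_\vartheta\approx\mathbf Y_n$ if $\sup_{\vartheta\in\mathcal N_n}\|\mathbf Y_\vartheta-\mathbf Y_n\|=o_{\mathrm P}(1+\|\mathbf Y_n\|)$.

**Lemma 5.** *Let $G$ be non-uniform. Let the sample be drawn from $\omega_n\mathrm P_0$, where $\sup|\omega_n-1|\to0$ and $\|\omega_n-1\|_2=o(\rho_n)$.*

*(i) With probability tending to one, $W_\vartheta>1/\varepsilon_n$ for all $\vartheta\notin\pm\mathcal N_n$, and $\|L_{\hat G_\vartheta}\|>\lambda_n$ for all $\vartheta\in\mathcal N_n$.*

*(ii) If $G$ is Laplace, then $\sup_{\mathcal N_n}\hat\sigma_\vartheta^2=o_{\mathrm P}(\lambda_n)$. Otherwise, $\sup_{\mathcal N_n}|\hat\sigma^2_\vartheta-\mathcal E_G|=o_{\mathrm P}(1)$ and $\mathbf T_\vartheta(w^{\rm eff})\approx\mathbf T_n(h_n)$, for deterministic functions $h_n\to h_G$ in $L^2(G)$ with $\sup|h_n|=O(n^{1/12})$.*

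*(iii) $\mathbf Z_\vartheta(w^{\rm sc})\approx\mathbf Z_n(a_0)$. If $G$ is Laplace, then also $\mathbf Z_\vartheta(w^{\rm sing})\approx\mathbf Z_n(\bar a_1)$.*

*In each of the three approximations, $\max_iw_i^2/\sum_iw_i^2=o_{\mathrm P}(1)$ uniformly on $\mathcal N_n$.*

**Proof.** For any Hilbert-valued functions $F_n$, a variance bound and the Cauchy–Schwarz inequality give
$$\frac1n\sum_iF_n(\mathbf X_i)-\mathrm E_0F_n=o_{\mathrm P}(\rho_n\|F_n\|_2).\tag{10}$$
With $F_n=\Psi$ and Lemma 1(iii), this gives $W_\vartheta\ge c\,n\rho_n^2$ for all $\vartheta\notin\pm\mathcal N_n$, with probability tending to one. All estimates below are uniform in $\vartheta=\theta\cos t+\mu\sin t$, $0\le t\le\rho_n$.

*The weights $w^{\rm eff}$.* We have $q(v)=\langle q,\Phi(v)\rangle$, where $\Phi(v):=\exp(v\,\cdot)$ is a smooth map from $[-1,1]$ to $\mathbb H$. Let $A:=\int s^2\,\Phi\otimes\Phi\,\mathrm dG$ and $b:=\int s\Phi\,\mathrm dG$, and let $\Pi$ be the orthogonal projector onto $\ker L_G$. The solution of (2) with $G$ in place of $\hat G_\theta$ is
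$$q_n=(\Pi A\Pi+\lambda_n)^{-1}\Pi b,$$
and $\lambda_n\|q_n\|^2\le1$. The same formula, with the empirical versions $\hat A,\hat b,\hat\Pi$, gives $\hat q_\vartheta$.

Put $h_n:=sq_n$. By Proposition 1 and Pythagoras' theorem, every $q\in\ker L_G$ satisfies
$$\|h_n-h_G\|_2^2\le\|sq-h_G\|_2^2+\lambda_n\|q\|^2.$$
Hence $h_n\to h_G$ in $L^2(G)$.

Both $v$ and $s$ are Lipschitz in $\vartheta$. So by (10), $\hat A-A$, $\hat b-b$ and $L_{\hat G_\vartheta}-L_G$ are $O_{\mathrm P}(\rho_n)$. Since $L_G\ne0$, this completes (i) and gives $\hat\Pi-\Pi=O_{\mathrm P}(\rho_n)$. The resolvent identity then yields
$$\|\hat q_\vartheta-q_n\|=O_{\mathrm P}(\rho_n/\lambda_n^2)=O_{\mathrm P}(n^{-1/6}\log^2n).$$

Recall that $\hat\sigma_\vartheta^2=\langle\hat q_\vartheta,\hat A\hat q_\vartheta\rangle$. If $G$ is Laplace, then $\Pi b=0$, so $q_n=0$ and $\hat\sigma_\vartheta^2=O_{\mathrm P}(n^{-1/3}\log^4n)=o_{\mathrm P}(\lambda_n)$. Otherwise,
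$$\hat\sigma_\vartheta=\langle q_n,\hat Aq_n\rangle^{1/2}+o_{\mathrm P}(1),\qquad\langle q_n,\hat Aq_n\rangle=\|h_n\|_2^2+O_{\mathrm P}(\rho_n/\lambda_n).$$
Thus $\hat\sigma_\vartheta^2=\mathcal E_G+o_{\mathrm P}(1)$. Also $\max_iw_i^2=O(1/\lambda_n)=o(n)$.

Consider the operator $M_\vartheta:q\mapsto n^{-1}\sum_i(sq)(V_{i,\vartheta})\mathbf U_{i,\vartheta}$. It is the empirical mean of $\mathbf z\otimes\Phi(v)$, whose first two $t$-derivatives are bounded. By (10) and Lemma 2,
$$M_\theta=O_{\mathrm P}(\rho_n),\qquad M_\vartheta=M_\theta-\frac td\,\mu\,L_G+O_{\mathrm P}(\rho_n^2).$$
Since $L_G(q_n)=0$, we obtain
$$\sqrt n\,M_\vartheta\hat q_\vartheta=\sqrt n\,M_\theta q_n+O_{\mathrm P}(\sqrt n\,\rho_n^2/\lambda_n^2)=\sqrt n\,M_\theta q_n+o_{\mathrm P}(1).$$
This proves (ii).

*The weights $w^{\rm sc}$ and $w^{\rm sing}$.* Let $j=0$, or let $j=1$ with $G$ Laplace. Computing about $\vartheta$, put
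$$F(\mathbf x;\vartheta):=a_j(v)\Big(\mathbf u\mathbf u^T-\frac{\mathbf I_\vartheta}d\Big)=v^j\,\frac{\mathbf z\mathbf z^T-\|\mathbf z\|^2\mathbf I_\vartheta/d}{(\|\mathbf z\|^2+\delta_j^2)^{1+j/2}}.$$
The fraction is smooth and homogeneous of degree $-j$ in $(\mathbf z,\delta_j)\ne\mathbf 0$, and $\rho_n=o(\delta_j)$. So for $l=1,2$, the $l$th $t$-derivatives of $F$ and of $a_j(v)$ are bounded by $C(s+\delta_j)^{-j-l}$, where $s$ is now computed about $\theta$. Moreover,
$$\|(s+\delta_j)^{-j-1}\|_2+\mathrm E_0(s+\delta_j)^{-j-2}=O(n^{1/4}).\tag{11}$$
For $j=0$ this is immediate. For $j=1$ it holds because the density of $s$ is $O(s)$ near zero.

The first derivative of $F$ at $t=0$ is linear in $\mu$ and has $\mathrm P_0$-mean zero, by Lemma 2. Taylor's formula, (10) and (11) therefore give
$$n^{-1/2}\sum_i\{F(\mathbf X_i;\vartheta)-F(\mathbf X_i;\theta)\}=O_{\mathrm P}(\sqrt n\,\rho_n^2\,n^{1/4})=o_{\mathrm P}(1).$$

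It remains to control the normalization. By (11), $\{n^{-1}\sum_ia_j(V_{i,\vartheta})^2\}^{1/2}$ differs from its value at $\theta$ by $O_{\mathrm P}(\rho_nn^{1/4})$. That value is $\|a_j\|_2\{1+o_{\mathrm P}(1)\}$ by Chebyshev's inequality, because $a_j^2\le\sqrt n$ and $\|a_j\|_2$ stays away from zero. The same two facts give $\max_iw_i^2/\sum_iw_i^2=o_{\mathrm P}(1)$.

Finally, $n^{-1}\sum_iV_{i,\vartheta}=\mathrm E_0V+o_{\mathrm P}(1)$. In the Laplace case $\mathrm E_0V$ has the sign of $\eta$, since $g$ is strictly monotone. This proves (iii). ∎
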